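# Battery Stacking Capacity of Deferrable Energy Demand

Claude

*Autonomous unpublished manuscript*

*Abstract*—We ask when a steady continuum of identical deferrable loads can emulate several independently operated batteries at once. For batteries with positive volumes and rates, we show that the total normalized volume cannot exceed the area of a polygon spanned by the charge and discharge rates, even if all future requests are known. If the total charge and discharge rates are each at most half of their upper limits, this bound is exact. It is then attained, for any number of batteries and any division of the volume, by a causal policy that observes each battery's request. The constant one half cannot be increased.

## I. INTRODUCTION

A storage resource often serves several customers, each of whom buys a volume, a charge rate and a discharge rate and uses them without regard to the others. For an ideal battery the accounting is simple: each parameter must add up to no more than its rating.

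Deferrable loads have no single rating. Madjidian, Roozbehani and Dahleh [1] showed that the volume such loads can offer depends on the rates they offer, and that fast charging and fast discharging call for conflicting allocations of energy among the loads. This raises a question that, to our knowledge, has not been asked. If one customer mainly wants to charge fast and another mainly wants to discharge fast, how much can one collection of loads promise to both?

There are two obvious approaches: pool the contracts into one large battery, or give each contract its own share of the loads. We show that both can waste capacity. In the model of [1], let battery $i$ have normalized volume $c_i>0$, charge rate $\overline w_i>0$ and discharge rate $\underline w_i>0$. The batteries can be emulated together only if

$$\sum_i c_i+\sum_{i,j}\min(\overline w_i\underline w_j,\ \overline w_j\underline w_i)\le 1. \tag{1}$$

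Our main result is that (1) is also sufficient when $\sum_i\overline w_i\le 1/2$ and $\sum_i\underline w_i\le 1/2$, provided the scheduler sees each request separately. The policy is causal and needs no initialization phase, so in this range a forecast adds nothing to the capacity. We also show that sufficiency fails if $1/2$ is replaced by any larger constant, and that at full rates a forecast does help.

*Related work*

The closest work is [1] and its sequel [2]. Both treat a single battery. The first derives upper bounds. The second proves that mixed-slack policies realize every battery with parameters in $[0,1]$ and $c+\overline w\,\underline w\le1$, and that this condition is necessary when one of the three parameters equals one. Other inner approximations of aggregate flexibility, such as [3], [4], also extract a single battery. Stacking services on physical storage, by assigning power and energy budgets or by partitioning a device, is studied in [5], [6]. The cost of not knowing future requests is studied in [7], [8].

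We use several known ideas. Proposition 1 adapts the two-outcome argument of [1]. Theorem 1 starts from an energy balance for a subset of the loads, in the spirit of [9], and uses the Hoeffding–Fréchet (comonotone) coupling. Our policy contains a constrained form of the least-laxity-first rule, see [2], [7], and we compare states through partial integrals, as in the majorization conditions of [10], [11]. The main new ingredients are the constructions in Lemmas 2 and 4.

*Notation*

We write $x\vee y=\max(x,y)$ and $x^+=x\vee0$. Inequalities between vectors or functions hold componentwise or pointwise. A prime never denotes a derivative.

## II. DEFERRABLE LOADS

We use the infinite-arrival-rate model of [1]. For each $\tau\in\mathbb R$, a load arrives at time $\tau$ and must receive energy $E$ during $[\tau,\tau+T]$, at a power $p_\tau(t)\in[0,\overline P]$. Its nominal power is $P_0=E/T$. A family of such trajectories is a *schedule*. It *tracks* the signal $w$ if

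$$\frac1T\int_{t-T}^t p_\tau(t)\,d\tau=P_0+w(t)\quad\text{for almost all }t. \tag{2}$$

Let $e_\tau(t)$ be the energy that load $\tau$ has received by time $t$. The *energy allocation* is $x_\sigma(t)=e_{t-\sigma}(t)$, where $\sigma$ is the age of the load. It equals $0$ for $\sigma\le0$ and $E$ for $\sigma\ge T$. The stored energy is

$$x_{\rm avg}(t)=\frac1T\int_0^Tx_\sigma(t)\,d\sigma-\frac E2,$$

and (2) is equivalent to $\dot x_{\rm avg}=w$.

The individual limits on volume, charge rate and discharge rate found in [1] are

$$C_{\max}=E(1-P_0/\overline P),\qquad \overline W_{\max}=\overline P-P_0,\qquad \underline W_{\max}=P_0 .$$

With $T_c=E/\overline P$ and $T_d=T-T_c$, they satisfy

$$C_{\max}=\overline W_{\max}T_c=\underline W_{\max}T_d=(T/\overline P)\,\overline W_{\max}\underline W_{\max}. \tag{3}$$

The point $(\sigma,x_\sigma)$, $0\le\sigma\le T$, always lies in the parallelogram $\Pi$ spanned by $(T_c,E)$ and $(T_d,0)$. The area of $\Pi$ is $TC_{\max}$, and the part below the graph of $x$ has area $T(x_{\rm avg}+C_{\max}/2)$.

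## III. EMULATION OF SEVERAL BATTERIES

As in [1], the battery $\mathbb B(\phi_i)$ with parameters $\phi_i=(C_i,\overline W_i,\underline W_i)$ is the set of measurable signals $w_i$ that vanish for $t<0$ and satisfy

$$-\underline W_i\le w_i(t)\le\overline W_i,\qquad |\chi_i(t)|\le \frac{C_i}2,\qquad \chi_i(t)=\int_{-\infty}^tw_i(s)\,ds .$$

A *stack* is a list $\Phi=(\phi_1,\dots,\phi_n)$. A *request* is a tuple $(w_1,\dots,w_n)$ with $w_i\in\mathbb B(\phi_i)$. We write $w=\sum_iw_i$ and $\chi=\sum_i\chi_i$.

We call $\Phi$ *feasible* if, for every request, some schedule tracks $w$. That schedule may depend on the entire future. We call $\Phi$ *realizable* if the schedules can be chosen by a causal policy, meaning that the energies $e_\tau(t)$ depend only on $w_1,\dots,w_n$ up to time $t$. For $n=1$ this is the notion used in [1].

We normalize by $c_i=C_i/C_{\max}$, $\overline w_i=\overline W_i/\overline W_{\max}$ and $\underline w_i=\underline W_i/\underline W_{\max}$. The totals are $c$, $\overline w$ and $\underline w$, and

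$$Q=\sum_{i=1}^n\sum_{j=1}^n\min(\overline w_i\underline w_j,\ \overline w_j\underline w_i).$$

Thus (1) reads $c+Q\le1$.

## IV. TRADE-OFFS BETWEEN BATTERIES

All proofs are in the appendix. Throughout, we assume:

$\mathcal A_1$: $0<P_0<\overline P<\infty$.

$\mathcal A_2$: All $C_i$, $\overline W_i$ and $\underline W_i$ are positive and finite.

*Theorem 1:* If $\Phi$ is feasible, then $\overline w\le1$, $\underline w\le1$ and $c+Q\le1$. ▽

The bound comes from requests in which all batteries switch rapidly and in phase between their rate limits, first while nearly empty and then while nearly full. The lost volume, $QC_{\max}$, equals $T/\overline P$ times the variance of the summed signal. The next result shows that, up to half of the rate limits, no request is worse.

*Theorem 2:* Suppose that $\overline w\le1/2$ and $\underline w\le1/2$. Then the following are equivalent:

1) $\Phi$ is realizable.
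2) $\Phi$ is feasible.
3) $c+Q\le1$.

When they hold, $\Phi$ is realized by a causal policy under which all loads consume nominally for $t<0$. ▽

Only the total volume enters the condition. Volume can therefore be moved freely between customers, however different their rates are.

*Remark 1 (Geometry):* We have

$$1-Q=1-\overline w\,\underline w+\sum_{i<j}|\overline w_i\underline w_j-\overline w_j\underline w_i| .$$

This is the area of the zonotope (the Minkowski sum of segments) spanned by the sold rates $(\underline w_i,\overline w_i)$ and the unsold rates $(1-\underline w,0)$ and $(0,1-\overline w)$.

*Remark 2 (Pooling and splitting):* For $n=1$, condition (1) is the sufficient condition of [2]. By Theorem 1, pooling the contracts into one battery therefore costs a volume of at least $\overline w\,\underline w$. Giving battery $i$ its own fraction $\kappa_i$ of the loads costs at least

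$$\sum_i\frac{\overline w_i\underline w_i}{\kappa_i}\ge\Big(\sum_i\sqrt{\overline w_i\underline w_i}\Big)^2 .$$

These two costs are obtained from $Q$ by replacing the minimum with the arithmetic and the geometric mean, respectively. Both exceed $Q$ unless all ratios $\overline w_i/\underline w_i$ agree. For two batteries with rates $(0.4,0.1)$ and $(0.1,0.4)$, pooling gives a total volume of $0.75$ and splitting gives $0.84$, while the capacity is $0.90$.

The policy behind Theorem 2 is built in two stages. We first construct a reference allocation that depends only on the battery levels and responds correctly to every request. It is fictitious, because it may give a load more slack than the deadline permits. We then make the real loads follow the stored energy of the reference while staying at least as well prepared to discharge. This is done while the loads are at most half full, and a mirror image is used otherwise. The two halves join because, under the rate assumption, every ordered half-full allocation is a valid starting point for both.

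*Remark 3 (Implementation):* The construction is explicit for every sampling period, and it matches the requested energy exactly at the sampling times. The continuous-time policy is obtained from these by a compactness argument.

At higher rates, causality imposes further constraints.

*Proposition 1:* If $\Phi$ is realizable, then for all $\alpha,\beta\in[0,1]$,

$$\sum_i\min(c_i,\ \alpha\overline w_i+\beta\underline w_i)\le\alpha+\beta-\alpha\beta. \tag{4}$$

▽

*Proposition 2:* Let $\overline w,\underline w\in(0,1]$ with $\overline w+\underline w>1$. There is a stack of two batteries with these total rates that satisfies (1) but is not realizable. In particular, the constant $1/2$ in Theorem 2 cannot be increased. ▽

*Proposition 3:* There is a stack of two batteries with $\overline w=\underline w=1$ that is feasible but not realizable. ▽

In [1], uncertainty about the future is named as one cause of the trade-off. Theorem 1 and [2] show that, for a single battery with positive parameters, removing the uncertainty does not enlarge the capacity. By Theorem 2, the same is true for every stack up to half of the rate limits. Proposition 3 shows that uncertainty does limit the capacity for two batteries at full rates.

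## V. SUMMARY

We studied how many battery contracts a continuum of identical deferrable loads can honor at the same time. The total volume is bounded by the area of the zonotope of rates. When both total rates are at most half of their limits, a causal policy that observes the individual requests attains this bound.

We have not determined the capacity at higher rates. In particular, we do not know whether (1) remains sufficient when $\overline w+\underline w\le1$ and one of the totals exceeds $1/2$.

## Appendix

We first describe allocations by plane figures and prove four lemmas.

A *diagram* is a nonincreasing, right-continuous, integrable function $f:[0,\infty)\to[0,2]$. It *fits* if it vanishes on $[2,\infty)$. Capital letters denote primitives, as in $F(y)=\int_0^yf$, and $|f|=\int_0^\infty f$. Every such primitive is concave. A passage from $f$ to a diagram $f'$ is

- a *charge step* of size $\epsilon$ if $f\le f'\le f+\epsilon$;
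- a *discharge step* of size $\epsilon$ if $f(y+\epsilon)\le f'(y)\le f(y)$ for all $y$.

Two steps of the same kind compose to one step, and their sizes add.

The affine map

$$(\xi,y)\mapsto(\sigma,x)=\Big(\frac{T_c\,\xi+T_d(2-y)}2,\ \frac{E\xi}2\Big)$$

takes $[0,2]^2$ onto $\Pi$. Here $\xi$ measures the energy of a load and $y$ its discharge slack. A fitting diagram defines a monotone curve $f(y)\le\xi\le f(y-)$ from $(0,2)$ to $(2,0)$, where $f(0-)=2$. The age $\sigma$ increases strictly along this curve, so its image is the graph of an allocation $x^f$. We extend $x^f$ by $0$ and $E$ outside $[0,T]$. It is nondecreasing and $\overline P$-Lipschitz in $\sigma$, and its stored energy is

$$x^f_{\rm avg}=C_{\max}(|f|-2)/4. \tag{5}$$

The nominal allocation corresponds to $f(y)=(2-y)^+$.

*Lemma 1:* Let $h>0$, $\epsilon_c=2h/T_c$ and $\epsilon_d=2h/T_d$. If $f$ and $f'$ fit and $f(y+\epsilon_d)\le f'(y)\le f(y)+\epsilon_c$ for all $y$, then

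$$0\le x^{f'}_{\sigma+h}-x^f_\sigma\le\overline Ph\quad\text{for all }\sigma .$$

*Proof:* If $\sigma<0$ or $\sigma+h>T$, this follows from monotonicity and the Lipschitz bound. Otherwise, let $(\xi,y)$ and $(\xi',y')$ be the points of ages $\sigma$ and $\sigma+h$ on the two curves. Then

$$(\xi'-\xi)/\epsilon_c+(y-y')/\epsilon_d=1 .$$

If $\xi'<\xi$, then $y>y'+\epsilon_d$, which gives the contradiction $\xi\le f(y'+\epsilon_d)\le f'(y')\le\xi'$. If $\xi'>\xi+\epsilon_c$, then $y'>y$, which gives the contradiction $\xi'\le f'(y)\le f(y)+\epsilon_c\le\xi+\epsilon_c$. Hence $0\le\xi'-\xi\le\epsilon_c$, and $E\epsilon_c/2=\overline Ph$. ∎

The next lemma constructs the reference diagrams. They need not fit.

*Lemma 2:* Let $a,b\in(0,\infty)^n$ with $\sum_ib_i\le1$, and set $M_{ij}=\min(a_ib_j,a_jb_i)$. There are diagrams $g_v\le1$, indexed by $v\in[0,\infty)^n$, such that:

1) $|g_v|=\frac12\sum_{i,j}M_{ij}+\sum_iv_i$.
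2) If $v\le v'\le v+\epsilon a$, then $g_v\to g_{v'}$ is a charge step of size $\epsilon$.
3) If $v-\epsilon b\le v'\le v$, then $g_v\to g_{v'}$ is a discharge step of size $\epsilon$.

*Proof:* For $u\in\mathbb R^n$, consider the problem of maximizing $\theta\cdot u-\frac12\theta^{\mathsf T}M\theta$ over $\theta\in[0,1]^n$. Let $\theta$ and $\theta'$ be maximizers for $u$ and $u'$. We claim that, for $\epsilon\ge0$,

$$u'\le u+\epsilon a\quad\Longrightarrow\quad b\cdot\theta'\le b\cdot\theta+\epsilon. \tag{6}$$

Put $r_i=a_i/b_i$, $d=\theta'-\theta$ and

$$H(r)=\sum_jd_jb_j\min(r,r_j)-\epsilon r .$$

Since $M_{ij}=b_ib_j\min(r_i,r_j)$, we have $(Md)_i=b_iH(r_i)+\epsilon a_i$. If $d_i>0$, then $\theta'_i>0$ and $\theta_i<1$, so optimality gives $(M\theta')_i\le u'_i$ and $(M\theta)_i\ge u_i$. Hence

$$d_i>0\quad\Longrightarrow\quad H(r_i)\le0 .$$

The function $H$ is piecewise linear on $[0,\infty)$, with $H(0)=0$, initial slope $b\cdot d-\epsilon$ and final slope $-\epsilon$. Its slope can decrease only at points $r_i$ with $d_i>0$. If the initial slope were positive, $H$ would be positive at the first point where the slope decreases, a contradiction. This proves (6).

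By (6), $\psi(u)=b\cdot\theta$ does not depend on the choice of maximizer, and it is nondecreasing and continuous in $u$. Define

$$g_v(y)=\sum_ib_i-\psi(yb-v).$$

This is a continuous, nonincreasing function with values in $[0,1]$. Property 2) follows from (6). Property 3) follows from $yb-v\le yb-v'\le(y+\epsilon)b-v$.

For 1), note that $g_v(y)$ is a supergradient at $y$ of the concave function

$$G_v(y)=\min_{\theta\in[0,1]^n}\Big\{y\,b\cdot(\mathbf 1-\theta)+\theta\cdot v+\tfrac12\theta^{\mathsf T}M\theta\Big\}.$$

We have $G_v(0)=0$, because $v$ and $M$ have nonnegative entries. For large $y$ the minimizer is $\theta=\mathbf 1$. Thus $|g_v|=G_v(\infty)$ has the stated value. ∎

We call a pair of diagrams $(f,g)$ *safe* if

$$f\text{ fits},\qquad g\le1,\qquad |f|=|g|\le2,\qquad F\ge G,$$

and at least one of the following holds:

(A) $f\le g+1$.

(B) For some $z\in[0,2]$, we have $F(z\vee1)\ge z$ and $f(y)\le1+(z-y)^+$ for all $y$.

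Under (A) the loads have room to copy the reference. Under (B) they can absorb energy without copying it.

*Lemma 3:* Let $f$ fit and $|f|\le2$.

1) If $|f|=2$, or if $f\ge1$ on $[0,1)$, then (B) holds.
2) If (B) holds with $z$, and $0\le z'\le z$, then $\hat f(y)=\min\{f(y),1+(z'-y)^+\}$ satisfies (B) with $z'$.
3) If (B) holds, $g\le1$ is a diagram and (A) fails, then $\int_0^y\min(f-g,1)\ge0$ for all $y\in[0,1]$.

*Proof:* 1) If $|f|=2$, take $z=2$ and use $f(y)\le\min(2,2/y)\le3-y$ on $[0,2]$.

If $f\ge1$ on $[0,1)$, let $z$ be the largest $y\le2$ with $F(y)\ge y$. Then $z\ge1$ and $F(z)=z$. Whenever $f(y)>1$ we have $y\le z$, and

$$z\ge yf(y)+(1-y)^+\ge f(y)+y-1 .$$

The last inequality is $(1-y)(2-f(y))\ge0$ for $y\le1$, and $(y-1)(f(y)-1)\ge0$ for $y\ge1$.

2) We must show that $\hat F(z'\vee1)\ge z'$. Let $d=z-z'$ and $y_0=\sup\{y:\hat f(y)<f(y)\}$, with $y_0=0$ if the set is empty. On $[0,y_0)$ we have $\hat f\ge1+(z'-y_0)^+$. This settles the case $y_0\ge z'$.

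Otherwise put $\gamma=f(z'\vee1)$. Since $f-\hat f\le d$, with equality of $f$ and $\hat f$ beyond $y_0$,

$$\hat F(z'\vee1)\ge F(z\vee1)-\gamma d-y_0d\ge z'+d(1-\gamma-y_0).$$

We also have

$$\hat F(z'\vee1)\ge y_0(1+z'-y_0)+(z'-y_0)\gamma=z'-(z'-y_0)(1-\gamma-y_0).$$

One of these two bounds is at least $z'$.

3) Let $y_0=\sup\{y:f(y)>g(y)+1\}$. On $[0,y_0)$ we have $f>1\ge g$, so the claim holds for $y\le y_0$.

Suppose that $y_0<1$, and put $\gamma=g(y_0)$. By (B) and the definition of $y_0$, we have $\gamma\le z-y_0$. Since $\min(f-g,1)\ge f-1$ everywhere, for $y\in[y_0,1]$ we get

$$\int_0^y\min(f-g,1)\ge F(y)-y_0-\gamma(y-y_0).$$

The right side is concave in $y$ and nonnegative at $y_0$. It is also nonnegative at $1$, because $F(1)\ge\min(1,z)\ge y_0+\gamma(1-y_0)$. ∎

*Lemma 4:*

1) If $f$ fits, $g\le1$ and $|f|=|g|=2$, then $(f,g)$ is safe.
2) Let $(f,g)$ be safe, and let $g\to g'$ be a step of size $\epsilon$ with $g'\le1$, $|g'|\le2$ and $|g'|-|g|\le\epsilon$. Then there is a step $f\to f'$ of the same kind and size such that $(f',g')$ is safe.

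*Proof:* For 1), concavity gives $F(y)\ge\min(y,2)\ge G(y)$, and Lemma 3.1 gives (B).

For 2), write $V=|g|$, $V'=|g'|$ and $\Delta=V'-V$. Define

- $\check f=f$ and $\eta=\epsilon$ for a charge step;
- $\check f=f(\cdot+\epsilon)$ and $\eta=0$ for a discharge step.

The allowed steps are then the diagrams with $\check f\le f'\le f+\eta$. Define $\check g$ in the same way, so that $\check g\le g'\le g+\eta$. From $F\ge G$ and $|f|=|g|$ we get $\int_y^\infty\check f\le\int_y^\infty\check g\le\int_y^\infty g'$. Hence

$$L(y):=V'-\int_y^\infty\check f\ \ge\ G'(y)\quad\text{for all }y. \tag{7}$$

In particular, $|\check f|\le V'$.

A *cap* is a fitting diagram $\hat f$ with $\check f\le\hat f\le f+\eta$ and $|\hat f|\ge V'$. To *fill* it is to take $\hat f$ on $[0,s)$ and $\check f$ on $[s,\infty)$, with $s$ chosen so that the area is $V'$. This is the least-laxity-first rule under the cap. The result is an allowed step, and its primitive is $\min(\hat F,L)$. By (7), this primitive is at least $G'$ wherever $\hat F$ is.

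We will also use the diagram

$$f^\circ=\min(f+\eta,\ g'+1)\,\mathbf 1_{[0,2)} .$$

Since $g'\le g+\eta$, it satisfies

$$f^\circ-g'\ge\min(f-g,1)\quad\text{on }[0,2). \tag{8}$$

**Case I: (B) holds.** We first find an allowed step $\tilde f$ that fits, has area $V'$, satisfies (B), and has $\tilde F\ge G'$ on $[1,\infty)$.

*Charge step.* Increasing $z$ if necessary, we may assume that $z\ge\min(1,F(1))$. Then

$$f(y)\le1+z-y\quad\text{on }[0,1]. \tag{9}$$

For $y\le z$ this is (B). For $z<y\le1$ we have $f(y)\le1$, and so $z\ge F(1)\ge yf(y)\ge f(y)+y-1$.

Let $\hat f=\min(f+\Delta,2)\,\mathbf 1_{[0,2)}$. We claim that

$$\hat F(y)\ge\min\{y,\ F(y)+\Delta\}\quad\text{for }y\in[1,2]. \tag{10}$$

If $y\le z$, then $F(y)\ge y$ by concavity. If $y\ge z$, then $F(y)\ge z$, and (9) gives $2-f\ge y-z$ on $[y-1,y)$. Thus $\hat F(y)\ge F(y)+\min(\Delta,y-z)$, which proves (10).

Taking $y=2$ shows that $\hat f$ is a cap. Let $\tilde f$ be its filling. Since $L=F+\Delta$, the bound (10) also holds for $\tilde F$. Together with (7) and $G'(y)\le y$, this gives $\tilde F\ge G'$ on $[1,\infty)$.

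Put $z'=z+\Delta$, which is at most $V'\le2$. Then (10) gives $\tilde F(z'\vee1)\ge z'$. If $\tilde f(1)\le1$, then (9) shows that $\tilde f$ satisfies (B) with $z'$. If $\tilde f(1)>1$, then (B) holds by Lemma 3.1.

*Discharge step.* Here $L(y)=F(y+\epsilon)+\Delta$, and $-\Delta\le G(\epsilon)\le\epsilon$. Let $z'$ be the largest $\zeta\in[0,z]$ with $L(\zeta\vee1)\ge\zeta$. The value $\zeta=0$ qualifies by (7). If $z\ge\epsilon$, then $\zeta=z-\epsilon$ qualifies by (B). Hence $z'\ge z-\epsilon$.

Let $\hat f(y)=\min\{f(y),1+(z'-y)^+\}$. Then $\check f\le\hat f\le f$, and Lemma 3.2 gives $\hat F(z'\vee1)\ge z'$. There are two possibilities.

- If $z'=z$, then $\hat f=f$ and $\hat F\ge G\ge G'$.
- If $z'<z$, then $L(z'\vee1)=z'$ by continuity. Thus $\hat F\ge L$ at $z'\vee1$, and also beyond that point because $\hat f\ge\check f$. For $1\le y\le z'$, concavity gives $\hat F(y)\ge y\ge G'(y)$.

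In both cases $\hat F\ge G'$ on $[1,\infty)$, so $\hat f$ is a cap. Its filling $\tilde f$ satisfies $\tilde F\ge G'$ on $[1,\infty)$. It also satisfies (B) with $z'$, since $\tilde f\le\hat f$ and both $\hat F$ and $L$ are at least $z'$ at $z'\vee1$.

*Conclusion of Case I.* If $(\tilde f,g')$ violates (A), then Lemma 3.3 gives $\tilde F\ge G'$ on $[0,1]$ as well. We take $f'=\tilde f$.

Otherwise $\tilde f\le f^\circ$. Hence $f^\circ$ is a cap, and $F^\circ\ge G'$ on $[1,\infty)$. For $y\le1$ we have $\int_0^y\min(f-g,1)\ge0$. This follows from $F\ge G$ if $(f,g)$ satisfies (A), and from Lemma 3.3 if it does not. By (8), $F^\circ\ge G'$ on $[0,1]$ too. The filling $f'$ of $f^\circ$ then satisfies $F'\ge G'$ and (A).

**Case II: (A) holds.** Now $\check f\le\check g+1\le g'+1$, so $\check f\le f^\circ$. By (8), $f^\circ\ge f+g'-g$ on $[0,2)$, so $F^\circ\ge G'$ on $[0,2]$. If $|f^\circ|\ge V'$, then filling $f^\circ$ gives a safe pair satisfying (A).

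Suppose that $|f^\circ|<V'$. The step is then a charge step, because $g'\le g$ would give $|f^\circ|\ge V+\Delta$. Moreover, $f^\circ(1)\ge1$, because otherwise $f^\circ=f+\epsilon$ on $[1,2)$ and $|f^\circ|\ge V+\epsilon\ge V'$.

The diagram $\hat f=\min(f+\epsilon,2)\,\mathbf 1_{[0,2)}$ lies above $f^\circ$. Its area is at least $V+\min(\epsilon,2-f(1))$, which is at least $V'$ because $f(1)\le V\le2-\Delta$. Let $f'$ be the convex combination of $f^\circ$ and $\hat f$ with area $V'$. It is an allowed step with $F'\ge G'$. Since $f'\ge1$ on $[0,1)$, it satisfies (B) by Lemma 3.1. ∎

### A. Proof of Theorem 1

All batteries may use their maximum charge rates, or their maximum discharge rates, on a common short interval. Since (2) requires $0\le P_0+w\le\overline P$, we get $\overline w\le1$ and $\underline w\le1$.

Consider any schedule that tracks $w$, and put $u=P_0+w$. The loads present at time $t$ still need the energy $T(E/2-x_{\rm avg}(t))$. At time $t+\sigma$, those of them that remain have measure $T-\sigma$, and the later arrivals have measure $\sigma$. Therefore

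$$\int_0^T\Big(u(t+\sigma)-\overline P\frac\sigma T\Big)^+d\sigma\ \le\ \frac E2-x_{\rm avg}(t)\ \le\ \int_0^T\min\Big\{u(t+\sigma),\ \overline P\Big(1-\frac\sigma T\Big)\Big\}d\sigma. \tag{11}$$

Let $\omega_i$ be the 1-periodic function that equals $\overline W_i$ on $[0,s_i)$ and $-\underline W_i$ on $[s_i,1)$, where $s_i=\underline W_i/(\overline W_i+\underline W_i)$. It has mean zero, and

$$\int_0^1\omega_i\omega_j=(\overline W_i+\underline W_i)(\overline W_j+\underline W_j)\big(\min(s_i,s_j)-s_is_j\big)=\min(\overline W_i\underline W_j,\ \overline W_j\underline W_i).$$

By (3), the function $U=P_0+\sum_i\omega_i$ satisfies

$$\int_0^1U=P_0,\qquad \frac T{\overline P}\int_0^1U^2=E-(1-Q)C_{\max}. \tag{12}$$

For a large integer $m$, consider the following request.

1) Empty all batteries by some time $t_0$.
2) Apply $w_i(t_0+\sigma)=\omega_i(m\sigma/T)$ for $\sigma\in[0,T]$.
3) Fill all batteries by some time $t_1$.
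4) Apply $w_i(t_1+\sigma)=\omega_i(-m\sigma/T)$ for $\sigma\in[0,T]$.

The first oscillation starts by charging and the second by discharging. Each has an amplitude of $O(1/m)$ in energy, so the request is admissible for large $m$.

For a constant $u\in[0,\overline P]$, the left and right sides of (11) equal $Tu^2/(2\overline P)$ and $Tu-Tu^2/(2\overline P)$. The integrands are Lipschitz in their explicit dependence on $\sigma$. Hence, at $t_0$ and $t_1$, the two sides converge as $m\to\infty$ to the averages of these expressions over the values of $U$. With (12), this gives

$$x_{\rm avg}(t_0)\ge-\tfrac12(1-Q)C_{\max}-o(1),\qquad x_{\rm avg}(t_1)\le\tfrac12(1-Q)C_{\max}+o(1).$$

Since $x_{\rm avg}(t_1)-x_{\rm avg}(t_0)=cC_{\max}$, we obtain $c\le1-Q$. ∎

### B. Proof of Theorem 2

Clearly 1) implies 2), and 2) implies 3) by Theorem 1. Assume 3). After enlarging $C_1$, we may assume that $c+Q=1$. Set

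$$a_i=2\overline w_i,\qquad b_i=2\underline w_i,\qquad v_i=2c_i+4\chi_i/C_{\max}\in[0,4c_i].$$

Then $\sum_ia_i\le1$ and $\sum_ib_i\le1$. Let $g_v$ be the diagram of Lemma 2. Its area is

$$V(v)=2Q+\sum_iv_i=2+4\chi/C_{\max}. \tag{13}$$

Let $g^*_v$ be the diagram of Lemma 2 with $a$ and $b$ exchanged, evaluated at the levels $4c_i-v_i$. Its area is $4-V(v)$.

*Mirror image.* For a fitting diagram $f$, define

$$f^*(y)=\operatorname{meas}\{s\in[0,2]:f(s)<2-y\}.$$

This reflects the complement of $f$ in the square by the map $(\xi,y)\mapsto(2-y,2-\xi)$. Thus $f^*$ fits, $f^{**}=f$ and $|f^*|=4-|f|$. The reflection turns charge steps into discharge steps of the same size, and conversely.

*Invariant.* We maintain a fitting diagram $f$ with $|f|=V(v)$ such that

- $(f,g_v)$ is safe if $V(v)\le2$;
- $(f^*,g_v^*)$ is safe if $V(v)\ge2$.

By Lemma 4.1, both conditions hold automatically when $V(v)=2$. In particular, they hold at $t=0$ for the nominal diagram.

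Suppose that the levels move from $v$ to $v'$ with $v\le v'\le v+\epsilon a$, so that $V$ increases by at most $\epsilon$. If $V\le2$ at both ends, Lemmas 2 and 4 give a charge step of $f$, of size $\epsilon$, that preserves the invariant. If $V\ge2$ at both ends, they give a discharge step of $f^*$, which is again a charge step of $f$. If $V$ crosses $2$, we split the segment from $v$ to $v'$ at the crossing, divide $\epsilon$ in the same proportion, and compose the two steps. In the same way, a move with $v-\epsilon b\le v'\le v$ is answered by a discharge step of $f$ of size $\epsilon$.

*Sampled policy.* Fix $h>0$, and let $\epsilon_c,\epsilon_d$ be as in Lemma 1. By (3), the levels $v=v(kh)$ and $v'=v((k+1)h)$ satisfy

$$-\epsilon_db\le v'-v\le\epsilon_ca .$$

We move first from $v$ to the componentwise maximum $v\vee v'$, and then to $v'$. This takes the current diagram $f_k$, by a charge step and a discharge step, to a diagram $f_{k+1}$ with

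$$f_k(y+\epsilon_d)\le f_{k+1}(y)\le f_k(y)+\epsilon_c .$$

We fix the choices made in Lemma 4 once and for all, and let $f_k$ be nominal for $k\le0$. Then $f_k$ depends only on the request up to time $kh$. By (5) and (13), its stored energy is $\chi(kh)$.

*Limit.* Define $e^h_\tau(t)=x^{f_k}_{kh-\tau}$, where $k=\lfloor t/h\rfloor$. This function is causal, takes values in $[0,E]$, and is $\overline P$-Lipschitz in $\tau$. It equals $0$ for $t\le\tau$ and $E$ for $t\ge\tau+T+h$. By Lemma 1,

$$0\le e^h_\tau(t')-e^h_\tau(t)\le\overline P(t'-t+h)\quad\text{for }t\le t'.$$

Moreover,

$$\frac1T\int_{t-T}^te^h_\tau(t)\,d\tau=\frac E2+\chi(t)+O(h).$$

Take $h=1/m$, and let $e_\tau(t)$ be the pointwise limit along a free ultrafilter on the integers $m\ge1$. The same ultrafilter is used for all requests, so the limit is causal. It is nondecreasing and $\overline P$-Lipschitz in $t$, with $e_\tau(\tau)=0$ and $e_\tau(\tau+T)=E$. It therefore defines a schedule, which is nominal for $t<0$.

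By the Lipschitz bound in $\tau$, the convergence at each fixed $t$ is uniform on bounded $\tau$-intervals. Hence $x_{\rm avg}(t)=\chi(t)$ for all $t$, and the schedule tracks $w$. ∎

### C. Proof of Proposition 1

Write the $i$th term on the left of (4) as $u_i+d_i$, with $0\le u_i\le\alpha\overline w_i$ and $0\le d_i\le\beta\underline w_i$. By $\mathcal A_2$, each battery can be steered to the level $-C_i/2+d_iC_{\max}$ by a common time $t$. By (3), two continuations are then admissible:

1) Each battery absorbs $u_iC_{\max}$ in time $\alpha T_c$.
2) Each battery releases $d_iC_{\max}$ in time $\beta T_d$.

A causal policy has the same allocation at time $t$ in both cases. Let $D\subset\mathbb R^2$ be the region below its graph, and let $D_1$ and $D_2$ be the corresponding regions at the ends of the two continuations. Put $\ell_1=\alpha(T_c,E)$ and $\ell_2=\beta(T_d,0)$. The power limits give $D_1\subset D+\ell_1$ and $D_2\supset D+\ell_2$. Therefore

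$$TC_{\max}\sum_i(u_i+d_i)=\operatorname{area}(D_1\cap\Pi)-\operatorname{area}(D_2\cap\Pi)\le\operatorname{area}\big((\Pi-\ell_1)\setminus(\Pi-\ell_2)\big).$$

The right side equals $TC_{\max}\big(1-(1-\alpha)(1-\beta)\big)$. ∎

### D. Proof of Proposition 2

For small $\delta>0$, take

$$(\overline w_1,\underline w_1)=(\overline w-\delta,\ \delta),\qquad(\overline w_2,\underline w_2)=(\delta,\ \underline w-\delta).$$

Then $Q=\delta(\overline w+\underline w)$. Set

$$\alpha=\frac{1-Q}{\overline w+\underline w-2\delta},\qquad c_1=\alpha\overline w_1,\qquad c_2=\alpha\underline w_2,$$

so that $c+Q=1$. With $\beta=\alpha$, condition (4) becomes $(1-\alpha)^2\le Q$. As $\delta\to0$, we have $\alpha\to1/(\overline w+\underline w)<1$ and $Q\to0$. Hence (4) fails for small $\delta$. ∎

### E. Proof of Proposition 3

Take the rates $(1-\delta,\delta)$ and $(\delta,1-\delta)$, with $c_1=c_2=4\delta(1-\delta)$ and $0<\delta<1/4$. For $\alpha=\beta=4\delta$, condition (4) reads $8\delta-8\delta^2\le8\delta-16\delta^2$. This is false, so the stack is not realizable.

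We show that it is feasible for small $\delta$. The constants in $O(\cdot)$ depend only on $E$, $T$ and $\overline P$. For any request, $\chi=O(\delta)$. On any interval of length $T$,

$$\int|w_1|\le C_1+2\underline W_1T,\qquad \int|w_2|\le C_2+2\overline W_2T,$$

and both bounds are $O(\delta)$. Hence the set

$$J=\{t:|w(t)|\le\tfrac12\min(P_0,\ \overline P-P_0)\}$$

covers each such interval up to measure $O(\delta)$. Define

$$\Lambda(\sigma)=\big(\min(\sigma,T-\sigma)\big)^+,\qquad N(\tau)=\int_J\Lambda(t-\tau)\,dt,\qquad X(\tau)=\int_\tau^{\tau+T}\chi(t)\,dt .$$

For small $\delta$ we have $N\ge T^2/8$. Both $N$ and $X$ are continuously differentiable, with $|\dot N|\le T$ and $X,\dot X=O(\delta)$. For $t\in[\tau,\tau+T]$, set

$$p_\tau(t)=P_0+w(t)-\mathbf 1_J(t)\,\frac{\partial}{\partial\tau}\left[\frac{X(\tau)\Lambda(t-\tau)}{N(\tau)}\right].$$

The subtracted term integrates to zero over $\tau$, so (2) holds. Over $t$ it integrates to $\dot X(\tau)=\int_\tau^{\tau+T}w$, so every load receives exactly $E$. It is $O(\delta)$ and vanishes outside $J$, so $0\le p_\tau\le\overline P$ for small $\delta$. ∎
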